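\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\vt}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcG}{\mathcal{D}^*}
\newcommand{\omgc}{\Omega_{\mathcal I}}
\newcommand{\omgt}{\widetilde\Omega}
\newcommand{\en}[1]{|||#1|||}

\title{Identification of a nonlocal diffusion parameter:\\
counterexamples to an error estimate\\ and a short proof of a corrected one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares identification of a two-point diffusion parameter in a
nonlocal steady diffusion equation is revisited. The main theorem of D'Elia
and Gunzburger (arXiv:1310.2558, Theorem 4.1) bounds a weighted $L^1$ norm of
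the finite element error in the parameter. We show that this theorem is false
as stated. In a one-dimensional example with linear elements the error is a
positive constant while the bound tends to zero. With cubic elements for the
state, the claimed rate fails even for the distance to the set of optimal
parameters. We then give a short proof of a corrected estimate, for
fractional-order kernels and homogeneous volume constraints, in which the
error is measured in a weaker, dual seminorm. The original rates are recovered
if the optimal state and parameter have the regularity assumed originally and
the finite element approximant of the parameter is admissible. The only lemma
needed also yields the existence theorem of that paper in full.
\end{abstract}

\section{Introduction}
In nonlocal diffusion models, points exchange mass across a finite distance,
so that the diffusivity is attached to pairs of points. For a bounded open
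set $\Omega\subset\R^n$ surrounded by an interaction layer $\omgc$, the steady
problem reads
\begin{equation}\label{strong}
2\int_{\R^n}\big(u(x)-u(y)\big)\vt(x,y)\gamma(x,y)\,dy=f(x)\ \text{ in }\Omega,
\qquad u=g\ \text{ in }\omgc .
\end{equation}
Its variational theory is developed in \cite{DGLZ}. D'Elia and Gunzburger
\cite{DG} estimate $\vt$ by minimizing the $L^2$ distance from $u$ to a target
$\widehat u$. They prove that an optimal pair $(\vt^*,u^*)$ exists
\cite[Theorem 3.1]{DG}. They then discretize the state and the parameter by
elements of degrees $m$ and $l$, on grids indexed by $N$ and $M$.

Their main theorem \cite[Theorem 4.1]{DG} concerns $g=0$ and kernels of order
$s\in(0,1)$. Let $t\in[s,1]$, let $r=m+t$, and let $d$ be the $L^2$ distance
from $\widehat u$ to the attainable states. The theorem asserts that, if
$f,u^*\in H^r$ and $\vt^*\in W^{l+1,\infty}$, then every discrete optimal
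parameter $\vt_M^*$ satisfies
\begin{equation}\label{claim}
\begin{aligned}
\iint|\vt^*-\vt_M^*|\,|\mcG u^*|^2\,dy\,dx\le K\big(&N^sd
+N^{-(r-2s)}\|u^*\|_{H^r}\\
&+N^sM^{-(l+1)}\|\vt^*\|_{l+1,\infty}+N^{-(r-s)}\|f\|_{H^r}\big),
\end{aligned}
\end{equation}
where $-\mcG$ is the nonlocal gradient and $K$ does not depend on $N$ or $M$.

Our aim was a simpler proof of \eqref{claim}. \emph{We do not give one at full
strength, because \eqref{claim} is false} (Theorems \ref{false1} and
\ref{false2}). The estimate would force two smooth parameters with the same
smooth state to agree wherever $\mcG u^*\neq0$. However, a circulation can be
added to the flux $\vt\,\mcG u^*$ without changing the state. The proof in
\cite{DG} breaks down where the error equation is tested with $u^*\chi$, with
$\chi$ the sign of $\vt^*-\vt_M^*$. This sign depends on both $x$ and $y$, so
$u^*\chi$ is not a test function, and $\chi$ cannot be moved inside the
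integral in \eqref{strong}.

What we prove instead (Theorem \ref{main}) is that, if $u^*\in H^r$, then for
all $v\in H^r$ vanishing on $\omgc$,
\begin{equation}\label{intro}
\Big|\iint(\vt^*-\vt_M^*)\,\mcG u^*\cdot\mcG v\,dy\,dx\Big|
\le K\big(N^sd+N^{-(r-2s)}\|u^*\|_{H^r}+N^s\delta_M\big)\|v\|_{H^r}.
\end{equation}
Here $\delta_M$ is the uniform distance from $\vt^*$ to the discrete
admissible set. It is $O(M^{-(l+1)})$ if $\vt^*\in W^{l+1,\infty}$ and its
finite element approximant is admissible, a condition used tacitly in
\cite{DG}. In that case $v=u^*$ gives \eqref{claim} with the absolute value
outside the integral and without the term in $f$. The proof uses one energy
estimate and needs no adjoint problem and no smoothness of $f$. The same energy
estimate proves existence without extracting weak limits of states.

The tools behind the positive results are not new. Lemma \ref{energy} is the
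argument of Strang's first lemma \cite{Ciarlet}. Comparing the discrete
minimizer with an approximant and then using an inverse inequality is the
strategy of \cite{DG}, which follows \cite{BK}; see also \cite{Falk}. The
splitting of the test function in Theorem \ref{main} is used for the local
equation by Jin and Zhou \cite[Theorem 3.2]{JZ}. Also for the local equation,
Bonito, Cohen, DeVore, Petrova, and Welper \cite[Theorem 2.2]{BCDPW} prove a
signed estimate, note the difficulty caused by sign changes, and overcome it
with a test function built from the ratio of the coefficients. Parts (i) and
(iii) of Corollary \ref{recover} adapt those ideas. Evgrafov and Bellido
\cite{EB} study nonlocal parameters of product form and deduce existence from
continuity of the parameter-to-state map, as we do. The circulation in Lemma
\ref{loop} is a continuum version of a loop current in an electrical network.
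Non-uniqueness of optimal parameters is mentioned in a footnote of \cite{DG},
but we know of no earlier observation that it contradicts \eqref{claim}.

Section \ref{setting} fixes the variational setting and Section \ref{control}
treats existence. The corrected estimate is proved in Section \ref{approx} and
the counterexamples are given in Section \ref{examples}. Section \ref{concl}
contains closing comments.

\section{Nonlocal calculus and the volume-constrained problem}\label{setting}
We collect here the few facts about the state equation that are used later.

\subsection{Notation}
Given $\varepsilon>0$, let
$\omgt=\{x:\operatorname{dist}(x,\Omega)<\varepsilon\}$,
$\omgc=\omgt\setminus\Omega$, and $Q=\omgt\times\omgt$. Being unions of balls
of radius $\varepsilon$, the sets $\omgt$ and $Q$ satisfy the cone condition.
Sobolev norms of states are taken on $\omgt$, those of parameters on $Q$, and
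$\|\cdot\|$ is the norm of $L^2(\Omega)$. For an antisymmetric vector field
$\alpha(x,y)$, set $\mcG v(x,y)=(v(x)-v(y))\alpha(x,y)$ and
$\gamma=\alpha\cdot\alpha$. For $\sigma\in L^\infty(Q)$ we write
\[
a(\sigma;u,v)=\iint_Q\sigma\,\mcG u\cdot\mcG v\,dy\,dx
=\iint_Q\sigma\,\big(u(y)-u(x)\big)\big(v(y)-v(x)\big)\gamma\,dy\,dx .
\]

\subsection{The kernel and the energy space}
The kernel vanishes for $|x-y|>\varepsilon$ and, for positive constants
$\gamma_1$ and $\gamma_2$,
\[
\gamma_1|x-y|^{-n-2s}\le\gamma(x,y)\le\gamma_2|x-y|^{-n-2s}
\qquad\text{for }0<|x-y|\le\varepsilon .
\]
As in \cite{DG}, Case 1 means $s\in(0,1)$ and Case 2 means $s=0$. Let
$\en{v}^2=a(1;v,v)$, let $V=\{v\in L^2(\omgt):\en{v}<\infty\}$, and let $V_c$
consist of the $v\in V$ that vanish on $\omgc$. We extend elements of $V_c$ by
zero to $\R^n$. By the Cauchy--Schwarz inequality,
\[
|a(\sigma;u,v)|\le\|\sigma\|_\infty\en{u}\,\en{v}.
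\]
In Case 1 the upper bound on $\gamma$ gives
$\en{v}\le\gamma_2^{1/2}\|v\|_{H^s}$. In both cases we have the Poincar\'e
inequality
\begin{equation}\label{poincare}
\|v\|\le C_p\en{v}\qquad\forall\,v\in V_c .
\end{equation}
Indeed, fix an integer $k$ with $k\varepsilon/2>\operatorname{diam}\Omega$.
For $\varepsilon/2<|z|<\varepsilon$, the functions $v$ and $v(\cdot+kz)$ have
disjoint supports, so $\|v\|\le k\|v(\cdot+z)-v\|_{L^2(\R^n)}$. Squaring and
integrating in $z$ gives \eqref{poincare}. By \eqref{poincare} and Fatou's
lemma, $V_c$ is a Hilbert space with norm $\en{\cdot}$.

\subsection{The state equation}
For constants $0<\vt_0\le\vt_1$ and $C$, the admissible set, assumed nonempty,
is
\[
\mcC=\{\vt\in W^{1,\infty}(Q):\ \vt_0\le\vt\le\vt_1,\ \|\vt\|_{1,\infty}\le C\}.
\]
Nothing below changes if parameters are also required to be symmetric. Let
$f\in V_c'$, and let $g$ be the restriction to $\omgc$ of some $G\in V$, with
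$G=0$ if $g=0$. For $\sigma\in\mcC$ and a closed subspace $X\subset V_c$, the
Lax--Milgram theorem gives a unique $u_X(\sigma)\in G+X$ such that
\begin{equation}\label{state}
a(\sigma;u_X(\sigma),v)=\langle f,v\rangle\qquad\forall\,v\in X .
\end{equation}
The weak solution of \eqref{strong} is $u(\vt):=u_{V_c}(\vt)$.

\section{The optimal control problem}\label{control}
Given $\widehat u\in L^2(\Omega)$, the identification problem is
\begin{equation}\label{min}
\min_{\vt\in\mcC}\ \tfrac12\|u(\vt)-\widehat u\|^2 .
\end{equation}

\subsection{Existence of an optimal control}
Both existence and the error analysis rest on the following lemma.

\begin{lemma}\label{energy}
Let $\vt,\sigma\in\mcC$ and $u=u(\vt)$. Then
\begin{equation}\label{identity}
a(\sigma;u_X(\sigma)-u,v)=a(\vt-\sigma;u,v)\qquad\forall\,v\in X,
\end{equation}
and, for every $w\in G+X$,
\begin{equation}\label{strang}
\en{u_X(\sigma)-u}\le\frac{\en{u}}{\vt_0}\|\vt-\sigma\|_\infty
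+\Big(1+\frac{\vt_1}{\vt_0}\Big)\en{u-w}.
\end{equation}
\end{lemma}
\begin{proof}
Both sides of \eqref{identity} equal $\langle f,v\rangle-a(\sigma;u,v)$. For
$v=u_X(\sigma)-w$ this gives
\[
\vt_0\en{v}^2\le a(\sigma;v,v)=a(\vt-\sigma;u,v)+a(\sigma;u-w,v)
\le\big(\|\vt-\sigma\|_\infty\en{u}+\vt_1\en{u-w}\big)\en{v}.
\]
The triangle inequality yields \eqref{strang}.
\end{proof}

\begin{thm}[{\cite[Theorem 3.1]{DG}}]\label{exist}
In Cases 1 and 2, problem \eqref{min} has a solution.
\end{thm}
\begin{proof}
On a bounded open set with the cone condition, $W^{1,\infty}$ is compactly
embedded in $L^\infty$ (the Rellich--Kondrachov theorem \cite{AF}). The
constraints defining $\mcC$ pass to uniform limits, so $\mcC$ is compact in
$L^\infty(Q)$. By \eqref{poincare} and by \eqref{strang} with $X=V_c$ and
$w=u$, the cost is continuous on $\mcC$. Hence it attains its minimum.
\end{proof}

\section{Finite dimensional approximation}\label{approx}
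From now on we work, as in \cite[Section 4]{DG}, in Case 1 with $g=0$. Let
$r\ge s$; in \cite{DG}, $r=m+t$. The finite dimensional spaces
$V_c^N\subset V_c$ and $W^M\subset W^{1,\infty}(Q)$, with $N,M\ge1$, are assumed
to contain approximants $\Pi^Vv$ and $\Pi^W\sigma$ and to satisfy
\begin{align}
\|v-\Pi^Vv\|_{H^s}&\le K_1N^{-(r-s)}\|v\|_{H^r}
&&\forall\,v\in V_c\cap H^r,\label{piV}\\
\|\sigma-\Pi^W\sigma\|_\infty&\le K_2M^{-(l+1)}\|\sigma\|_{l+1,\infty}
&&\forall\,\sigma\in W^{l+1,\infty},\label{piW}\\
\|v\|_{H^s}&\le K_3N^s\|v\|&&\forall\,v\in V_c^N.\label{inverse}
\end{align}
These are assumptions (37)--(39) of \cite{DG}, in which $N$ and $M$ play the
role of reciprocal grid sizes.\footnote{Condition (33) of \cite{DG} also asks
that the spaces $W^M$ approximate every element of $W^{1,\infty}$ in the norm
of that space. No sequence of finite dimensional spaces does so, because
$W^{1,\infty}$ is not separable. The condition is not used in the proofs
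there. We read it as a condition on smooth functions, for which it holds in
the finite element spaces of Section \ref{examples}.}
Write $u_N(\sigma)=u_{V_c^N}(\sigma)$. For a nonempty set
$\mcC^M\subset\mcC\cap W^M$, the discrete problem is
\begin{equation}\label{minM}
\min_{\sigma\in\mcC^M}\ \tfrac12\|u_N(\sigma)-\widehat u\|^2 .
\end{equation}
In \cite{DG}, $\mcC^M$ consists of all $\sigma\in\mcC\cap W^M$ with
$\|\sigma\|_{1,\infty}<C$; in this section any choice is allowed. If $\mcC^M$
is closed, then \eqref{minM} has a solution, because $\mcC^M$ is compact and the
stiffness matrix is invertible and continuous in $\sigma$.

Let $\vt^*$ solve \eqref{min}, let $\vt_M^*$ solve \eqref{minM}, and put
\[
u^*=u(\vt^*),\qquad u_N^*=u_N(\vt_M^*),\qquad e=\vt^*-\vt_M^*,\qquad
\|\sigma\|_*=a(|\sigma|;u^*,u^*).
\]
Thus $d=\|u^*-\widehat u\|$, and $\|e\|_*$ is the left-hand side of
\eqref{claim}. Define
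\[
\delta_M=\inf_{\sigma\in\mcC^M}\|\vt^*-\sigma\|_\infty,\qquad
R=N^sd+N^{-(r-2s)}\|u^*\|_{H^r}+N^s\delta_M .
\]
The generic constant $K$ may depend on the data and on $u^*$, but not on $N$,
$M$, or $\vt_M^*$. We can now state the corrected estimate.

\begin{thm}\label{main}
Assume \eqref{piV}, \eqref{inverse}, and $u^*\in H^r$. Then every solution of
\eqref{minM} satisfies
\begin{align}
N^s\|u_N^*-u^*\|+\en{u_N^*-u^*}&\le KR,\label{stateerr}\\
|a(e;u^*,v)|&\le KR\,\|v\|_{H^r}\qquad\forall\,v\in V_c\cap H^r.\label{parerr}
\end{align}
If moreover \eqref{piW} holds, $\vt^*\in W^{l+1,\infty}$, and
$\Pi^W\vt^*\in\mcC^M$, then $R$ is bounded by the right-hand side of
\eqref{claim} without its last term.
\end{thm}
\begin{proof}
Take $\sigma\in\mcC^M$, and let $\widetilde u=u_N(\sigma)$ and
$\rho=\en{\widetilde u-u^*}$. Lemma \ref{energy} with $w=\Pi^Vu^*$ gives
\[
\rho\le K\big(\|\vt^*-\sigma\|_\infty+N^{-(r-s)}\|u^*\|_{H^r}\big).
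\]
Since $u_N^*$ is at least as close to $\widehat u$ as $\widetilde u$ is,
\[
\|u_N^*-\widetilde u\|\le2\|\widetilde u-\widehat u\|\le2d+2C_p\rho .
\]
Apply \eqref{inverse} to $u_N^*-\widetilde u$ and \eqref{poincare} to
$\widetilde u-u^*$. The left-hand side of \eqref{stateerr} is then at most
$KN^s(d+\rho)$, and the infimum over $\sigma$ gives \eqref{stateerr}. Next, by
\eqref{identity},
\[
a(e;u^*,v)=a(\vt_M^*;u_N^*-u^*,\Pi^Vv)+a(e;u^*,v-\Pi^Vv).
\]
Both $|\vt_M^*|$ and $|e|$ are at most $\vt_1$, and
$\en{\Pi^Vv}\le K\|v\|_{H^r}$. By \eqref{stateerr} and \eqref{piV}, the two
terms are therefore bounded by $KR\|v\|_{H^r}$ and
$KN^{-(r-s)}\|u^*\|_{H^r}\|v\|_{H^r}$. This proves \eqref{parerr}. The last
assertion follows from $\delta_M\le\|\vt^*-\Pi^W\vt^*\|_\infty$.
\end{proof}

A parameter $\vt\in\mcC$ has the state $u^*$ if and only if
$a(\vt^*-\vt;u^*,\cdot)$ vanishes on $V_c$. Thus \eqref{parerr}, unlike
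\eqref{claim}, does not distinguish between parameters that the data cannot
tell apart. Under further assumptions one obtains bounds on $e$ itself.

\begin{cor}\label{recover}
Assume \eqref{piV}, \eqref{inverse}, and $u^*\in H^r$.
\begin{enumerate}
\item[(i)] If $e$ has one sign on $\{\mcG u^*\ne0\}$, then $\|e\|_*\le KR$.
\item[(ii)] If $\beta>0$ is such that
\[
\beta\|\sigma-\sigma'\|_*\le\sup_{0\ne v\in V_c^N}
\frac{a(\sigma-\sigma';u^*,v)}{\en{v}}\qquad\forall\,\sigma,\sigma'\in\mcC^M,
\]
then $\|e\|_*\le K(1+\beta^{-1})R$.
\item[(iii)] Let $r\le1$ and $f\in L^2(\Omega)$, with $f\ge f_0$ for a constant
$f_0>0$. If $\vt^*=\phi(x)\phi(y)$ and $\vt_M^*=\psi(x)\psi(y)$, with positive
factors that agree on $\omgc$, then $\|e\|_{L^2(Q)}^2\le KR$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Take $v=u^*$ in \eqref{parerr}.

(ii) For $\sigma\in\mcC^M$ and $v\in V_c^N$, \eqref{identity} gives
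\[
a(\sigma-\vt_M^*;u^*,v)=a(\sigma-\vt^*;u^*,v)+a(\vt_M^*;u_N^*-u^*,v).
\]
Hence $\beta\|\sigma-\vt_M^*\|_*\le K(\|\vt^*-\sigma\|_\infty+R)$ by
\eqref{stateerr}. Combine this with
$\|\vt^*-\sigma\|_*\le K\|\vt^*-\sigma\|_\infty$ and take the infimum over
$\sigma$.

(iii) Setting $y=x$ shows that $\phi$ and $\psi$ take values in
$[\sqrt{\vt_0},\sqrt{\vt_1}]$ and have gradients bounded by $K$. So
$v=1-\phi/\psi$ and $z=\psi/\phi-1$ belong to $V_c$, and $\|v\|_{H^r}\le K$.
Moreover,
\[
\vt_M^*\,\big(v(y)-v(x)\big)=\phi(x)\psi(y)-\phi(y)\psi(x)
=\vt^*\,\big(z(y)-z(x)\big).
\]
Therefore
\[
-a(e;u^*,v)=a(\vt^*;u^*,z-v)=\int_\Omega f\,\frac{(\phi-\psi)^2}{\phi\psi}\,dx
\ge\frac{f_0}{\vt_1}\|\phi-\psi\|^2 .
\]
Now use \eqref{parerr} and $\|e\|_{L^2(Q)}\le K\|\phi-\psi\|$.
\end{proof}

\section{Counterexamples}\label{examples}
In this section we show that \eqref{claim} fails without further assumptions.
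We first describe the problem settings.

\paragraph{The data.}
Let $\gamma=|x-y|^{-n-2s}$ for $|x-y|\le\varepsilon$. Assume
$\vt_0<\min(\vt_1,C)$, since otherwise $\mcC$ has only one element, and fix a
constant $c$ strictly between these two numbers. The set $\mcC^M$ may be either
that of \cite{DG} or $\mcC\cap W^M$. Given $u\in V_c\cap H^{r+2s}(\R^n)$, take
$\widehat u=u$ and define $f$ through the Fourier transform by
\[
\mathcal Ff=c\lambda\,\mathcal Fu,\qquad
\lambda(\xi)=\int_{|z|<\varepsilon}\frac{|1-\exp(i\xi\cdot z)|^2}{|z|^{n+2s}}\,dz
\le K|\xi|^{2s}.
\]
Then $f\in H^r(\R^n)$, and Plancherel's theorem gives
$a(c;u,v)=\int_\Omega fv\,dx$ for all $v\in V_c$. Hence $u(c)=u$ and $d=0$, and
the optimal state is $u^*=u$. The optimal controls are exactly the
$\vt\in\mcC$ such that
\begin{equation}\label{optimal}
a(\vt-c;u,v)=0\qquad\forall\,v\in V_c .
\end{equation}

\paragraph{The one-dimensional setting.}
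Let $\Omega=(0,1)$, $\varepsilon=1$, $s=t=1/8$, $m\in\{1,3\}$, and $l\ge1$. Let
$N$ and $M$ be multiples of $8$. The space $V_c^N$ consists of the continuous
piecewise polynomials of degree $m$, on the uniform grid of size $1/N$, that
vanish on $\omgc$. The space $W^M$ consists of the continuous piecewise
polynomials of degree $l$ on the grid of squares of side $1/M$, each cut along
its diagonal parallel to $x=y$. For these Lagrange spaces,
\eqref{piV}--\eqref{inverse} are the standard interpolation and inverse
estimates \cite{BS}.

Let $u$ be the B-spline of degree $m$ with knots $j/(m+1)$, $0\le j\le m+1$;
for $m=1$ this is a hat function. It is positive on $(0,1)$. As a convolution
of $m+1$ indicator functions of intervals, it satisfies
$|\mathcal Fu(\xi)|\le K(1+|\xi|)^{-m-1}$. Since $r+2s=m+3/8<m+1/2$, we have
$u\in H^{r+2s}(\R)$, as required. Moreover $u\in V_c^N$ for every $N$. Thus any
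$\sigma\in\mcC^M$ with
\begin{equation}\label{optimalM}
a(\sigma-c;u,v)=0\qquad\forall\,v\in V_c^N
\end{equation}
has $u_N(\sigma)=\widehat u$ and so solves \eqref{minM}.

\subsection{Failure of convergence to a given optimal parameter}
We begin with the circulation mentioned in the introduction.

\begin{lemma}\label{loop}
Let $u\in V_c$ be smooth and nonconstant on some ball in $\Omega$. Then there
is a symmetric $\eta\in C_c^\infty(\Omega\times\Omega)$ with
$a(|\eta|;u,u)>0$ and $a(\eta;u,v)=0$ for all $v\in V_c$.
\end{lemma}
\begin{proof}
Inside the given ball choose small balls $B_1$ and $B_2$ such that
$u(x)\ne u(y)$ and $0<|x-y|<\varepsilon$ on $B_1\times B_2$. Choose nonzero
$p\in C_c^\infty(B_1)$ and $q\in C_c^\infty(B_2)$, each with integral zero. Set
\[
\eta(x,y)=\eta(y,x)=\frac{p(x)q(y)}{\big(u(y)-u(x)\big)\gamma(x,y)}
\qquad\text{for }(x,y)\in B_1\times B_2,
\]
and $\eta=0$ elsewhere. Then
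\[
a(\eta;u,v)=2\iint p(x)q(y)\big(v(y)-v(x)\big)\,dy\,dx=0,
\]
whereas $a(|\eta|;u,u)=2\iint|p(x)q(y)|\,|u(y)-u(x)|\,dy\,dx>0$.
\end{proof}

For such a $u$, we scale $\eta$ so that $c+\eta$ satisfies the constraints in
$\mcC$ strictly. By \eqref{optimal}, both $c$ and $c+\eta$ are smooth symmetric
optimal controls, and the regularity hypotheses of \eqref{claim} hold for each.

\begin{thm}\label{false1}
The estimate \eqref{claim} is false. More precisely:
\begin{enumerate}
\item[(i)] In the one-dimensional setting with $m=l=1$ and $M=N$, the constant
$\vt_M^*=c$ solves \eqref{minM} for every $N$. For $\vt^*=c+\eta$, the
left-hand side of \eqref{claim} is a positive constant and the right-hand side
is $O(N^{-7/8})$.
\item[(ii)] Let $n$, $\Omega$, $\varepsilon$, $s\in(0,1)$, and $l$ be arbitrary,
and let $r>2s$, which holds whenever $m\ge1$. Take the data generated by any
nonzero $u\in C_c^\infty(\Omega)$. Along any sequence of solutions of
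\eqref{minM} with $M=N\to\infty$, the estimate fails for $\vt^*=c$ or for
$\vt^*=c+\eta$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) The constant $c$ belongs to $\mcC^M$ and satisfies \eqref{optimalM}, and
$\|\vt^*-c\|_*=\|\eta\|_*>0$. On the right-hand side $d=0$, and the other terms
are of orders $N^{-7/8}$, $N^{-15/8}$, and $N^{-1}$.

(ii) For both controls the right-hand side tends to zero, but
\[
\|c-\vt_M^*\|_*+\|c+\eta-\vt_M^*\|_*\ge\|\eta\|_*>0 .\qedhere
\]
\end{proof}

Since $\eta$ has compact support in $\Omega\times\Omega$, prescribing the
parameter outside $\Omega\times\Omega$ would not restore the estimate.

\subsection{Failure of the rate for the set of optimal parameters}
One might try to keep the right-hand side of \eqref{claim} and compare
$\vt_M^*$ with the nearest optimal control. This also fails in general.

\begin{thm}\label{false2}
In the one-dimensional setting with $m=3$, $l=2$, and $M=6N$, there are
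solutions $\vt_M^*$ of \eqref{minM} and a constant $\kappa>0$, independent of
$N$, such that
\[
\|\vt-\vt_M^*\|_*\ge\kappa N^{-9/4}
\qquad\text{for every solution $\vt$ of \eqref{min}}.
\]
The right-hand side of \eqref{claim} for $\vt^*=c$ is $O(N^{-23/8})$.
\end{thm}
\begin{proof}
The last assertion is read off from $r=25/8$ and $d=0$. Let $q$ be the hat
function supported in $[-1/4,0]\subset\omgc$ with peak $q(-1/8)=1$. On
$I=[1/4,3/4]$ the function
\[
\omega(x)=2u(x)\int q(y)\gamma(x,y)\,dy
\]
is continuous and bounded below by some $\omega_0>0$.

Let $T$ be one of the $N/2$ cells of the state grid in $I$. The continuous
piecewise linear functions on the grid of size $1/M$ that vanish outside $T$
form a space of dimension five. One of them, normalized to have maximum
modulus $1/N$, is therefore orthogonal to $\omega x^j$ for $j=0,1,2,3$. Let $p$
be the sum of these functions over all $T$. Then $|p|\le1/N$ and $|p'|\le12$.
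Each $T$ contains an interval of length $1/M$ on which $p$ is linear with an
end value $\pm1/N$, and the integral of $p^2$ over it is at least $1/(4MN^2)$.
Hence
\begin{equation}\label{pbounds}
\|p\|^2\ge\frac1{48N^2},\qquad
\en{p}^2\le3\int_\R\frac{\min(2/N,12|z|)^2}{|z|^{1+2s}}\,dz\le KN^{2s-2}.
\end{equation}

The symmetric function $\eta_N=p(x)q(y)+q(x)p(y)$ is piecewise bilinear, so it
lies in $W^M$, and it is bounded in $W^{1,\infty}$ uniformly in $N$. Thus
$\vt_M^*:=c+\tau\eta_N\in\mcC^M$ for some $\tau>0$ independent of $N$. Since
elements of $V_c$ vanish on the support of $q$,
\[
a(\eta_N;u,v)=\int_Ip\,\omega\,v\,dx\qquad\forall\,v\in V_c .
\]
This is zero for $v\in V_c^N$, so $\vt_M^*$ solves \eqref{minM} by
\eqref{optimalM}. If $\vt$ is any optimal control, then \eqref{optimal} with
$v=p$ and the Cauchy--Schwarz inequality give
\[
\tau\omega_0\|p\|^2\le a(\vt_M^*-c;u,p)=a(\vt_M^*-\vt;u,p)
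\le\big(\vt_1\|\vt_M^*-\vt\|_*\big)^{1/2}\en{p}.
\]
By \eqref{pbounds}, $\|\vt_M^*-\vt\|_*\ge\kappa N^{-2-2s}=\kappa N^{-9/4}$.
\end{proof}

The same example shows that $\|v\|_{H^r}$ cannot in general be replaced by
$\en{v}$ in \eqref{parerr}. Indeed, for $\vt^*=c$ the ratio
$|a(e;u,p)|/\en{p}$ is at least a positive multiple of $N^{-9/8}$, whereas
$R=O(N^{-23/8})$.

\section{Conclusions}\label{concl}
A single state need not determine a two-point diffusion parameter, even where
its nonlocal gradient is nonzero, and for this reason the weighted $L^1$
estimate of \cite{DG} does not hold. One energy estimate suffices to prove the
existence theorem, the error estimate for the state, and an estimate for the
parameter in a dual seminorm. The latter two have the rates of \cite{DG} under
its regularity assumptions, provided $\Pi^W\vt^*$ is admissible. Our bounds on
the parameter itself require more structure, as in Corollary \ref{recover}.

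Two questions are not settled here. The computations in \cite{DG} use
parameters that depend only on $(x+y)/2$, and our counterexamples do not apply
to that smaller class. Also, Theorem \ref{false2} uses cubic elements; we do
not know whether, for linear elements, the distance to the set of optimal
controls obeys the rate in \eqref{claim}.

\end{document}
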